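# Lower Bounds for Clipped Stochastic Quasi-Newton Methods in Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several stochastic quasi-Newton methods for non-convex problems build their preconditioner by damped L-BFGS, and their analyses rest on a positive lower bound for its eigenvalues. On this basis, Sun and Wei stated an $\mathcal O(\epsilon^{-3})$ sample complexity for a clipped, variance-reduced method under $(L_0,L_1)$-smoothness, and proposed to improve it by tuning. We show that no tuning gives a finite worst-case complexity. For every choice of hyperparameters, the method converges to a non-stationary point of a smooth function of two variables, even with exact gradients. The same holds for the SdLBFGS method of Wang, Ma, Goldfarb and Liu. For a range of weights that includes the standard ones, the failure occurs from an open set of initial data on every smooth objective with a non-degenerate saddle point. For these weights, Gaussian noise does not restore the rate: the method needs $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ samples. Capping the initial scaling at $\bar c$ restores convergence, and we show that the resulting complexity with exact gradients is $\Theta(\bar c\,\epsilon^{-2})$.

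## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^d}\ F(x):=\mathbb E_\xi[l(x;\xi)], \tag{1}$$

where the loss $l$ is smooth and may be non-convex. Stochastic quasi-Newton (SQN) methods take steps $x_{k+1}=x_k-\eta_kH_kv_k$, where $v_k$ estimates the gradient and $H_k$ approximates the inverse Hessian. Their analyses have two parts. The first proves a rate assuming $\lambda_mI\preceq H_k\preceq\lambda_MI$, and the second verifies this assumption for a specific update.

Sun and Wei [15] follow this plan under $(L_0,L_1)$-smoothness. Their method, ClippedSQN, combines clipping, the Spider estimator [7], and a weighted version of the damped L-BFGS update of [16]. They state a complexity of $\mathcal O(\epsilon^{-3}\lambda_M^2/\lambda_m^2)$ and suggest tuning the update to reduce $\lambda_M/\lambda_m$. We ask how far such tuning can go.

The answer depends on the quotient $\|y\|^2/s^Ty$ that scales the initial matrix, where $s$ is the last step and $y$ is the change in the gradient. Lemma D.2 of [15] bounds this quotient using the square root of an averaged Hessian, which requires positive semidefiniteness. Without it the quotient is unbounded: for $F(x)=x^{(1)}x^{(2)}$ and $s=(1,t)$, it equals $(1+t^2)/(2t)$.

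One might expect this to be harmless, since a large quotient needs $s^Ty$ to be just above zero. We show that the method is attracted to that situation. As the curvature along the gradient falls to zero, the steps shrink in proportion, so the iterates never reach the region where it is negative. Clipping keeps them from jumping across. Variance reduction holds the gradient error fixed during an epoch, so additive noise can release them at most once per epoch.

### 1.1 Related work

**SGD-based methods.** SGD finds an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ samples [8]. Under averaged smoothness, Spider needs $\mathcal O(\epsilon^{-3})$ [7], and a clipped version extends this to $(L_0,L_1)$-smoothness [13]. The $\Omega(\epsilon^{-3})$ bound of [1] holds for all first-order methods in high dimension. To our knowledge it is the best previous lower bound for ClippedSQN.

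**Damped SQN methods.** SdLBFGS was introduced in [16], whose Section 3 asserts uniform eigenvalue bounds. SpiderSQN [17] uses this update and assumes such bounds. The closest work to ours is by Chen et al. [4] and Lotfi et al. [10], who point out that the SdLBFGS matrices can be ill-conditioned. The former add regularization. The latter document the problem experimentally and clamp the initial scaling, so the cap in Section 4 is their idea. Related safeguards appear in [9, 11]. We know of no earlier proof that the uncapped method fails to converge.

**Counterexamples for quasi-Newton methods.** BFGS with line searches can fail on specially constructed non-convex functions [5, 12], and a recent construction covers L-BFGS [6]. Asl and Overton [2] show that the usual scaling can make memoryless BFGS fail on a nonsmooth convex function. Our results concern smooth functions and arbitrarily small stepsizes. The mechanism resembles the stagnation of the minimal residual iteration on indefinite linear systems (see [14]). In Section 4 we prescribe the iterates and then interpolate, as in [3].

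### 1.2 Our contributions

1. We identify a class of non-stationary points that trap the method for every memory size (Theorem 3.2). They occur near every non-degenerate saddle, and in the robust regression model used in the experiments of [15].
2. We prove an $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ sample lower bound in dimension two with Gaussian noise, for every epoch length (Theorem 3.3).
3. We show that no hyperparameters give a finite worst-case complexity, and we find the exact dependence on a cap (Theorem 4.2 and Proposition 4.4).

These results disprove Theorem 4.5 of [15] and the corresponding claim in [16]. They do not contradict the theorems in [15, 16, 17] that take eigenvalue bounds as a hypothesis. Table 1 gives a comparison.

**Table 1.** Worst-case complexity of damped SQN methods.

| Reference | Scaling | Gradient noise | Complexity |
|---|---|---|---|
| SdLBFGS [16] | uncapped | bounded variance | $\mathcal O(\epsilon^{-4})$ claimed |
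| ClippedSQN [15] | uncapped | bounded variance | $\mathcal O(\epsilon^{-3})$ claimed |
| Theorem 3.3 | uncapped | Gaussian | $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ |
| Theorems 3.2 and 4.2 | uncapped | none | infinite |
| Theorem 4.2, Proposition 4.4 | cap $\bar c$ | none | $\Theta(\bar c\,\epsilon^{-2})$ |

## 2 Preliminaries

### 2.1 Optimality condition and smoothness

The goal is an output $\tilde x$, chosen among the iterates, with $\mathbb E\|\nabla F(\tilde x)\|\le\epsilon$. We call a function $L$-smooth if its gradient is $L$-Lipschitz. Every sample loss in this paper is $L$-smooth. It therefore satisfies the averaged $(L_0,L_1)$ condition and the sample-wise $(\gamma_0,\gamma_1)$ condition of [15], with $L_0=\gamma_0=L$ and any $L_1,\gamma_1\ge0$.

### 2.2 The clipped stochastic quasi-Newton method

The method runs in epochs of $r$ iterations. At the start of an epoch it sets $v_k=\nabla l(x_k;\mathcal S_1)$. At other iterations it sets $v_k=v_{k-1}+\nabla l(x_k;\mathcal S_2)-\nabla l(x_{k-1};\mathcal S_2)$. Each batch is freshly drawn. The step is

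$$s_k=x_{k+1}-x_k=-\eta_kH_kv_k.$$

The clipped stepsizes of [15] satisfy

$$0<\eta_k\le\min\{\bar\eta,\ C_\eta\epsilon/\|v_k\|\} \tag{2}$$

for constants $\bar\eta,C_\eta$ independent of $\epsilon$.

Let $y_k$ be the difference between the gradients at $x_{k+1}$ and $x_k$ on a common batch. Given a floor $\delta>0$ and weights $w_k>0$ and $q_k\in(0,1)$, put

$$c_{k+1}=\max\Big\{\delta,\ w_k\frac{\|y_k\|^2}{s_k^Ty_k}\Big\},\qquad \bar y_k=w_k\big(\theta_ky_k+(1-\theta_k)c_{k+1}s_k\big), \tag{3}$$

with $c_{k+1}=\delta$ if $s_k^Ty_k=0$. The pair $(s_k,\bar y_k)$ is *damped* if $s_k^Ty_k<q_kc_{k+1}\|s_k\|^2$. In that case

$$\theta_k=\frac{(1-q_k)c_{k+1}\|s_k\|^2}{c_{k+1}\|s_k\|^2-s_k^Ty_k},$$

and otherwise $\theta_k=1$.

The matrix $H_0\succ0$ is an input. To form $H_{k+1}$, start from $c_{k+1}^{-1}I$ and apply

$$H\mapsto V_j^THV_j+\rho_js_js_j^T,\qquad \rho_j=(s_j^T\bar y_j)^{-1},\quad V_j=I-\rho_j\bar y_js_j^T, \tag{4}$$

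for the last $p\ge1$ pairs, oldest first. If fewer than $p$ pairs exist, all are used.

In [15], $w_k=\kappa^2/\Gamma_k^2$ and $q_k=\tilde q\,\Gamma_k^4$, where $\kappa,\tilde q$ are hyperparameters. Here $\Gamma_k$ is a positive constant plus $\gamma_1^2$ times the average sample gradient norm at $x_k$, so the weights are constant when $\gamma_1=0$. With exact gradients, SdLBFGS and SpiderSQN are the case $w_k=1$, $q_k=1/4$, with diminishing or constant stepsizes.

The method has a scaling symmetry. For $G,\tau>0$, a run on

$$F(x)=\frac{G^2}{\tau}f\Big(\frac{\tau x}{G}\Big) \tag{5}$$

with parameters $(\delta,H_0)$ is, in the variable $\tau x/G$, a run on $f$ with parameters $(\delta/\tau,\tau H_0)$. Stepsizes and weights are unchanged, and gradient errors are divided by $G$.

The usual eigenvalue argument [10, 16] gives bounds in terms of the scalings.

**Lemma 2.1.** *Suppose the pairs stored in $H_{k+1}$ satisfy $\|y_j\|\le L\|s_j\|$, $0<w_-\le w_j\le w_+$ and $q_j\ge q_->0$, and are formed with arbitrary scalings $c_{j+1}\ge\delta$. Then*

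$$\frac{1}{C\max_jc_{j+1}}I\preceq H_{k+1}\preceq\frac{C}{\min_jc_{j+1}}I,$$

*where $j$ ranges over the stored pairs, and $C$ depends only on $p,w_\pm,q_-$ and an upper bound for $L/\delta$.*

### 2.3 Examples with stalling points

Where $\nabla F\ne0$, write

$$e(x)=-\frac{\nabla F(x)}{\|\nabla F(x)\|},\qquad \phi(x)=e(x)^T\nabla^2F(x)e(x).$$

**Definition 2.2.** A point $x_*$ is a *stalling point* of $F\in C^3$ if

$$\nabla F(x_*)\ne0,\qquad \phi(x_*)=0,\qquad \nabla\phi(x_*)^Te(x_*)<0,\qquad \nabla^2F(x_*)e(x_*)\ne0.$$

Along a steepest descent curve $\dot\gamma=e(\gamma)$, we have $\frac{d}{dt}\|\nabla F\|=-\phi$. So a stalling point is a non-degenerate local minimum of the gradient norm along such a curve, at which the curve bends.

**Proposition 2.3.** *If $F\in C^3$ has a critical point with a nonsingular indefinite Hessian, then every neighborhood of that point contains a stalling point.*

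The second example is the robust regression objective of [15, Section 5.1], with two samples and orthonormal features. Its only critical point is the global minimizer.

**Proposition 2.4.** *Let $F=\frac12\sum_{i=1}^2\log(1+\zeta_i^2/2)$, with residuals $\zeta_i=x^{(i)}-b_i$. Every steepest descent curve starting with $\zeta\in[\frac14,\frac12]\times[5,10]$ reaches a stalling point, and $\phi>0$ before it does.*

Lemma 2.1 and both propositions are proved in Appendix A.

## 3 A Sample Complexity Lower Bound

In this section we fix $p\ge1$, $w\in(0,2)$ and $q\in(0,1)$. This includes the standard choice $(w,q)=(1,1/4)$.

**Assumption 3.1 (Tolerance $\chi$).** For all $k$, $0<\eta_k\le\chi$ and $|w_k-w|+|q_k-q|\le\chi$. In addition, $\eta_0\|H_0\|\le\chi$.

We call a run satisfying Assumption 3.1 a *$\chi$-run*. Within these limits, stepsizes and weights may be chosen in any way.

**Theorem 3.2.** *Let $F\in C^3$ be $L$-smooth, let $x_*$ be a stalling point, and let $R>0$. Suppose gradients are exact.*

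*(a) For every $\delta>0$, there are $\chi>0$ and a nonempty open set of pairs $(x_0,H_0)$, with $\|H_0-I\|<R$, from which every $\chi$-run converges and stays within distance $R$ of $x_*$.*

*(b) Let $\gamma:[0,T]\to\mathbb R^d$, $T>0$, solve $\dot\gamma=e(\gamma)$, with $\gamma(T)=x_*$ and $\phi(\gamma(t))>0$ for $t<T$. There is $\chi>0$ with the following property. Suppose $\delta\ge1/\chi$, $\|x_0-\gamma(0)\|\le\chi$ and $\|\nu\|\le\chi$, and that either*

- *(i) $H_0$ is a multiple of the identity, or*
- *(ii) $\nabla^2F(\gamma(0))\succ0$.*

*Then every $\chi$-run on $F(x)+\nu^Tx$ converges and stays within distance $R$ of $\gamma([0,T])$. In case (ii), the run may also inherit its memory from earlier iterations with $\|y_j\|\le L\|s_j\|$, the same floor and the same weight tolerance.*

*In both parts, $c_k\to\infty$ if $\sum_k\eta_k=\infty$.*

For small $R$, the gradient is bounded away from zero on these neighborhoods. By induction, the clipped stepsizes (2) then satisfy Assumption 3.1 for all small $\epsilon$. Thus one objective and one starting point defeat the method at every sufficiently high accuracy.

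Part (b) applies when $\delta$ is large, which is the direction of tuning recommended in [15]. By compactness, the method with $H_0=I$ then fails from the whole rectangle in Proposition 2.4. By (5), the same holds for any given $\delta$ once the two feature vectors are short enough.

Noise can carry the iterates past a stalling point. The next result shows that each passage can cost a full large batch.

**Theorem 3.3.** *Fix also $\delta,L,C_\eta>0$ and $H_0\succ0$. There are $\chi,c_1>0$ such that the following holds for all $\Delta,\sigma>0$ and all sufficiently small $\epsilon$. There is an $L$-smooth $F\in C^3(\mathbb R^2)$ with $F(0)-\inf F\le\Delta$ for which the loss*

$$l(x;\xi)=F(x)+\xi^Tx,\qquad \xi\sim\mathcal N(0,\tfrac{\sigma^2}{2}I),$$

*has this property. Run the method from $x_0=0$ with any $r$, any $|\mathcal S_2|$, any $|\mathcal S_1|\ge\sigma^2/\epsilon^2$, and*

$$|w_k-w|+|q_k-q|\le\chi,\qquad 0<\eta_k\le\max\{\chi,\ C_\eta\epsilon/\|v_k\|\}.$$

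*With probability at least $1-\epsilon^2$, every iterate in the first*

$$N=\Big\lfloor\frac{c_1\Delta}{\epsilon^2\log(1/\epsilon)}\Big\rfloor$$

*epochs satisfies $\|\nabla F(x_k)\|\ge\epsilon\sqrt{\log(1/\epsilon)}$. Hence the number of samples needed for an $\epsilon$-stationary output is*

$$\Omega\Big(\frac{\Delta\sigma^2}{\epsilon^4\log(1/\epsilon)}\Big).$$

**Remark 3.4.** The theorem covers the batch sizes and stepsizes prescribed in [15], as well as small constant stepsizes. Up to a logarithm, the method loses the whole advantage of variance reduction over SGD.

## 4 Limits on Controlling $(\lambda_m,\lambda_M)$

We now remove the restrictions to $w<2$ and small stepsizes. We also allow a cap $\bar c\in[\delta,\infty]$, meaning that $c_{k+1}$ is replaced throughout by $\min\{\bar c,c_{k+1}\}$. The original method has $\bar c=\infty$.

**Assumption 4.1.** The numbers $\eta_k\in(0,\bar\eta]$, $w_k\in[w_-,w_+]$ and $q_k\in[q_-,1)$, where $w_-,q_->0$, are deterministic functions of the iterates and gradients up to iteration $k$.

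**Theorem 4.2.** *Fix $p,\delta,H_0,\bar\eta,w_\pm,q_-,L$ and $\Delta$. There are $G_0,c_0>0$ with the following property. For every cap $\bar c$, every rule satisfying Assumption 4.1, and every $G\in(0,G_0]$, there is an $L$-smooth $F\in C^\infty(\mathbb R^2)$ with $F(0)-\inf F\le\Delta$ on which the run from $x_0=0$ with exact gradients satisfies*

$$G<\|\nabla F(x_k)\|<3G\qquad\text{for all }k\le c_0\,\bar c\,\Delta/G^2.$$

*If $\bar c=\infty$, this holds for all $k$, the iterates converge, and $\|H_k\|=\mathcal O(2^{-k})$.*

The constant $G_0$ does not depend on the accuracy $\epsilon$ in (2). The weights of [15] satisfy Assumption 4.1 whenever their own requirement $q_k<1$ holds, since it confines $\Gamma_k$ to a bounded interval. If that requirement holds at zero gradient, it holds along the run above for small $G$. We obtain the following.

**Corollary 4.3.** *For every admissible choice of hyperparameters, ClippedSQN has infinite worst-case complexity for all small $\epsilon$, and its matrices admit no uniform lower bound $\lambda_m>0$. The same holds for SdLBFGS and SpiderSQN with bounded stepsizes.*

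A standard descent argument shows that the dependence on $\bar c$ is sharp.

**Proposition 4.4.** *Let $\bar c<\infty$, let the weights be bounded as in Assumption 4.1, and let $C$ be as in Lemma 2.1. Let $F$ be $L$-smooth with $F(x_0)-\inf F\le\Delta$, and let $l(x;\xi)=F(x)+\xi^Tx$, where $\xi$ is centered and $\mathbb E\|\xi\|^2\le\sigma^2$. For a constant stepsize $\eta\le\delta/(CL)$,*

$$\frac1K\sum_{k<K}\mathbb E\|\nabla F(x_k)\|^2\le C\bar c\Big(\frac{2\Delta}{\eta K}+\frac{C\sigma^2}{\delta|\mathcal S_1|}\Big).$$

With exact gradients and $\bar\eta$ fixed, the best worst-case iteration count is therefore $\Theta(\bar c\Delta\epsilon^{-2})$. With additive noise and a fixed cap, the choices $|\mathcal S_1|\asymp\epsilon^{-2}$ and $r\asymp|\mathcal S_2|\asymp\epsilon^{-1}$ give $\mathcal O(\epsilon^{-3})$ samples. So the loss in Theorem 3.3 is due to the uncapped scaling.

## 5 Conclusion

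The damped L-BFGS update behind SdLBFGS and ClippedSQN can drive its own steps to zero at non-stationary points. Tuning cannot give a finite worst-case bound, and Gaussian noise still leaves a nearly $\epsilon^{-4}$ lower bound. A cap restores convergence at a cost linear in the cap.

We do not know whether Theorem 3.3 is tight for Gaussian noise. Section 3 also leaves open the case $w\ge2$, where our contraction argument fails, and it does not address sampling noise that perturbs $y_k$.

## A Proofs of Lemma 2.1 and Propositions 2.3 and 2.4

*Proof of Lemma 2.1.* Write $c=c_{j+1}$. The damping rule gives $s_j^T\bar y_j\ge w_jq_jc\|s_j\|^2$ and $\|\bar y_j\|\le w_j(L+c)\|s_j\|$. Hence

$$\|V_j\|\le1+\frac{1+L/\delta}{q_-},\qquad \rho_j\|s_j\|^2\le\frac1{w_-q_-c},\qquad \rho_j\|\bar y_j\|^2\le\frac{w_+(1+L/\delta)^2}{q_-}\,c.$$

The first two estimates and (4) give the upper bound. Each update increases $H^{-1}$ by at most $\rho_j\bar y_j\bar y_j^T$ in the semidefinite order, so the third gives the lower bound. ∎

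*Proof of Proposition 2.3.* Near the critical point, $\nabla F$ is a diffeomorphism. So for small $a>0$, the local level set $\{\|\nabla F\|=a\}$ is connected, and $e$ takes every unit value on it. Since the Hessian is indefinite, $\phi$ takes both signs on this set and vanishes at some point of it. At that point, differentiation gives

$$\nabla\phi^Te=\nabla^3F[e,e,e]-\frac{2\|\nabla^2F\,e\|^2}{a}.$$

As $a\to0$, the first term stays bounded and $\|\nabla^2F\,e\|$ stays away from zero. Hence the point is a stalling point for small $a$. ∎

*Proof of Proposition 2.4.* After a change of time, the curve solves $\dot\zeta_i=-2\zeta_i/(2+\zeta_i^2)$. The function $\phi$ is a smooth positive multiple of $\psi(\zeta_1)+\psi(\zeta_2)$, where

$$\psi(\zeta)=\frac{8\zeta^2(2-\zeta^2)}{(2+\zeta^2)^4}.$$

For $\zeta>0$, the derivative $\psi'$ has the sign of $\zeta^4-5\zeta^2+2$, which is positive on $(0,\frac12]$ and on $[3,\infty)$. So the sum has a strictly negative time derivative until $\zeta_2=3$. Initially it is at least $\psi(\frac14)+\psi(5)>0.05-0.01>0$.

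Since $\frac d{dt}\zeta_2^2\ge-4$, reaching $\zeta_2=3$ takes time at least $4$. Since $\dot\zeta_1\le-\frac89\zeta_1$, we then have $\psi(\zeta_1)\le\zeta_1^2<0.001$, whereas $\psi(3)<-0.03$. Thus $\phi$ crosses zero once before that time, with negative derivative. The Hessian is nonsingular there, so $\nabla^2F\,e\ne0$. ∎

## B Proof of Theorem 3.2

Constants in $\mathcal O(\cdot)$ depend only on $p,w,q,L$ and on $F$ near $x_*$, or near the curve in part (b). They do not depend on $R,\chi,\delta$ or $\nu$. We may decrease $R$, and we take $\chi$ small after fixing $R$. Put

$$u_k=\frac{s_k}{\|s_k\|},\qquad a_k=\frac{y_k}{\|s_k\|},\qquad t_k=u_k^Ta_k,\qquad h_k=\frac1{c_{k+1}}.$$

A pair is damped exactly when $h_kt_k<q_k$. In that case $\theta_k=(1-q_k)/(1-h_kt_k)$, and (3) gives

$$\bar y_k=\frac{w_kq_k\|s_k\|}{h_k}(u_k+\beta_k),\qquad \beta_k:=\frac{\theta_kh_k}{q_k}(a_k-t_ku_k)\perp u_k.$$

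Therefore

$$V_k=I-(u_k+\beta_k)u_k^T,\qquad H_{k+1}=V_k^TH'V_k+\frac{h_k}{w_kq_k}u_ku_k^T, \tag{6}$$

where $H'$ results from applying the older stored pairs to $h_kI$. Note that $V_k^2=V_k$.

Set $\varkappa_0=1-q\min\{w,2-w\}<1$ and $\varkappa=(1+\varkappa_0)/2$. Checking the two endpoints shows that

$$|1-wq-2\pi(1-q)|\le\varkappa_0\qquad\text{for every }\pi\in[0,1]. \tag{7}$$

### B.1 Two estimates for the direction

Call a pair *plain* if $c_{j+1}=\delta$. If $\delta\ge1/\chi$, any step along which the Hessian is positive semidefinite gives a plain pair, because then $\|y_j\|^2\le Ls_j^Ty_j$.

Let $\hat e_k=-v_k/\|v_k\|$ and $\varsigma_k=\sin\angle(u_k,\hat e_k)$. This angle is acute because $H_k\succ0$, so $\|u_k-\hat e_k\|\le\sqrt2\,\varsigma_k$.

**Lemma B.1.** *If $\delta\ge1/\chi$ and all pairs stored in $H_{k+1}$ are plain, then*

$$\varsigma_{k+1}\le\varkappa\,\varsigma_k+\|\hat e_{k+1}-\hat e_k\|+\mathcal O(1/\delta).$$

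*Proof.* Since $\|a_j\|\le L$, the pairs are damped and $\beta_j=\mathcal O(1/\delta)$. Let $P_j=I-u_ju_j^T$. In terms of $M=wq\delta H-I$, each update (4) reads $M\mapsto P_jMP_j+\mathcal O(\chi)$, starting from $M=(wq-1)I$. By (7), $\|w_kq_k\delta H'-I\|\le\varkappa_0+\mathcal O(\chi)\le\varkappa$. By (6),

$$w_kq_k\delta H_{k+1}-I=P_k(w_kq_k\delta H'-I)P_k+\mathcal O(1/\delta).$$

Apply this to $\hat e_{k+1}$. The distance $\varsigma_{k+1}$ from $\hat e_{k+1}$ to the line spanned by $H_{k+1}\hat e_{k+1}$ is then at most $\varkappa\|P_k\hat e_{k+1}\|+\mathcal O(1/\delta)$. Finally, $\|P_k\hat e_k\|=\varsigma_k$. ∎

**Lemma B.2.** *Let $e$ be a unit vector and let $\varrho$ be small. Suppose all pairs stored in $H_{k+1}$ are damped and satisfy $\|u_j-e\|\le\varrho$, $\|\beta_j\|\le\varrho$ and $h_j\le10h_k$. Then*

$$\frac{w_kq_k}{h_k}H_{k+1}e=e+(1-w_kq_k)(u_k-e)-w_kq_k\beta_k+\mathcal O(\varrho^2),$$

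*and this vector has norm $1+\mathcal O(\varrho^2)$.*

*Proof.* With $P=I-ee^T$, we have $V_j=P+\mathcal O(\varrho)$ and $Pu_j=\mathcal O(\varrho)$. Induction over the older pairs gives $\|H'\|=\mathcal O(h_k)$ and $PH'P=h_k(P+\mathcal O(\varrho))$. Hence $V_k^TH'V_k=h_k(V_k+\mathcal O(\varrho))$.

Since $u_k^Te=1+\mathcal O(\varrho^2)$, we have $V_ke=e-u_k-\beta_k+\mathcal O(\varrho^2)$, which is $\mathcal O(\varrho)$. Using $V_k^2=V_k$,

$$V_k^TH'V_ke=(V_k^TH'V_k)V_ke=h_k\big(V_ke+\mathcal O(\varrho^2)\big).$$

Substituting in (6) gives the expansion. The norm estimate holds because $e^T(u_k-e)$ and $e^T\beta_k=(e-u_k)^T\beta_k$ are both $\mathcal O(\varrho^2)$. ∎

### B.2 An invariant region

Let $b=\nabla^2F(x_*)e(x_*)\ne0$. From now on, $e$ and $\phi$ refer to the objective $F+\nu^Tx$, with $\nu=0$ in part (a), while $b$ stays fixed. On the ball $B(x_*,R)$, both $e$ and $\phi$ are $\mathcal O(1)$-Lipschitz, and

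$$\phi=\mathcal O(R),\qquad \nabla^2F\,e=b+\mathcal O(R).$$

Define $\bar q=(1-q)/q$ and

$$\bar h_k=\min\Big\{\frac1\delta,\ \frac{\phi(x_k)}{(w+2\bar q)\|b\|^2}\Big\},\qquad z_k=u_k-e(x_k),\qquad \omega_k=z_k+\bar q\,\bar h_kb.$$

We will show that $h_k$ stays comparable to $\bar h_k$, and that $z_k$ stays close to $-\bar q\,\bar h_kb$.

**Lemma B.3.** *Suppose every pair stored in $H_{k+1}$ satisfies*

$$\|x_j-x_*\|\le R/2,\quad \bar h_j>0,\quad \|s_j\|\le R\bar h_j,\quad z_j=\mathcal O(\bar h_j),\quad \tfrac13\le h_j/\bar h_j\le2.$$

*Then $\bar h_{k+1}=(1+\mathcal O(R))\bar h_k$ and $\|s_{k+1}\|=\Theta(\eta_{k+1}\bar h_k)$. Moreover,*

$$\omega_{k+1}=(1-wq)\omega_k-w(1-q)(h_k-\bar h_k)b+\mathcal O(R\bar h_k). \tag{8}$$

*Proof.* Lipschitz continuity of $\phi$ gives $\bar h_{j+1}=(1+\mathcal O(R))\bar h_j$ for each stored $j$. Also $\bar h_j=\mathcal O(R)$, $a_j=b+\mathcal O(R)$ and $t_j=\mathcal O(R)$. So the pairs are damped, and $\beta_j=\bar qh_jb+\mathcal O(R\bar h_j)$.

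Lemma B.2 applies with $e=e(x_{k+1})$ and $\varrho=\mathcal O(\bar h_k)$. It gives the step length and

$$z_{k+1}=(1-wq)z_k-w(1-q)h_kb+\mathcal O(R\bar h_k).$$

Adding $\bar q\,\bar h_{k+1}b$ and using $wq\bar q=w(1-q)$ gives (8). ∎

Put $\alpha=w\|b\|/4$. Call step $j$ *good* if

$$\|x_j-x_*\|\le R/2,\qquad \bar h_j>0,\qquad \|s_j\|\le R\bar h_j,\qquad \|\omega_j\|\le\alpha\bar h_j.$$

**Lemma B.4.** *For small $R$, there is $R'\in(0,R/4)$ such that the following holds for small $\chi$ and every $\delta>0$. If $\|x_k-x_*\|\le R'$ and all pairs stored in $H_{k+1}$ come from good steps, then all later steps are good and have finite total length. If $\sum_i\eta_i=\infty$, then $h_i\to0$.*

*Proof.* We first compute $h_j$ for a good step. Put $\bar t_j=\phi(x_j)-2\bar q\|b\|^2\bar h_j$. By the definition of $\bar h_j$,

$$\bar t_j\ge w\|b\|^2\bar h_j,\qquad \min\Big\{\frac1\delta,\ \frac{\bar t_j}{w\|b\|^2}\Big\}=\bar h_j.$$

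Expanding $t_j=u_j^T\nabla^2F(x_j)u_j+\mathcal O(\|s_j\|)$ gives

$$t_j=\phi(x_j)+2b^Tz_j+\mathcal O(R\bar h_j)=\bar t_j+2b^T\omega_j+\mathcal O(R\bar h_j).$$

Since $|2b^T\omega_j|\le\frac12w\|b\|^2\bar h_j$, it follows that $t_j=(1+\mathcal O(R))(\bar t_j+2b^T\omega_j)>0$. Now $h_j=\min\{1/\delta,\ t_j/(w_j\|a_j\|^2)\}$, and the map $\min\{1/\delta,\cdot\}$ is nondecreasing and 1-Lipschitz. Hence, for some $\pi_j\in[0,1]$,

$$h_j=(1+\mathcal O(R))\Big(\bar h_j+\pi_j\frac{2b^T\omega_j}{w\|b\|^2}\Big). \tag{9}$$

In particular, $h_j/\bar h_j\in[\frac13,2]$.

Suppose now that steps $k,\dots,i$ are good. By Lemma B.3 and (9),

$$\omega_{i+1}=\Big[(1-wq)I-2\pi_i(1-q)\frac{bb^T}{\|b\|^2}\Big]\omega_i+\mathcal O(R\bar h_i).$$

The matrix in brackets has norm at most $\varkappa_0$ by (7). For small $R$, we get $\bar h_{i+1}>0$ and

$$\|\omega_{i+1}\|\le(\varkappa_0\alpha+\mathcal O(R))\bar h_i\le\alpha\bar h_{i+1}.$$

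For small $\chi$, we also get $\|s_{i+1}\|=\mathcal O(\chi\bar h_i)\le R\bar h_{i+1}$.

It remains to locate $x_{i+1}$. Good directions lie within $\mathcal O(R)$ of $e(x_*)$. By Definition 2.2 and continuity of $\nabla\phi$, there is a constant $\mu_*>0$ such that each good step decreases $\phi$ by at least $\mu_*\|s_j\|$. Since $\phi(x_{i+1})>0$,

$$\sum_{j=k}^i\|s_j\|\le\phi(x_k)/\mu_*=\mathcal O(R'+\chi)\le R/4$$

for small $R'$ and $\chi$. So step $i+1$ is good, and the total length is finite.

Finally, $\bar h_i$ is nonincreasing and $\sum_i\eta_{i+1}\bar h_i<\infty$ by Lemma B.3. If $\sum_i\eta_i=\infty$, then $h_i\le2\bar h_i\to0$. ∎

### B.3 Entering the region

*Proof of part (a).* Choose $x_0$ with $\|x_0-x_*\|<R'$ and $\phi(x_0)>0$. Let $u_0$ be the normalization of $e(x_0)-\bar q\,\bar h_0b$. Since $b^Te(x_0)=\mathcal O(R)$, we have $\|\omega_0\|=\mathcal O(R\bar h_0)<\alpha\bar h_0$.

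There is a symmetric $H_0$ with $H_0e(x_0)=u_0$ and $\|H_0-I\|=\mathcal O(\bar h_0)$. For $x_0$ close to $x_*$, it is positive definite and within $R$ of $I$. These strict inequalities persist on a neighborhood of $(x_0,H_0)$ on which $\bar h_0$ is bounded below. For small $\chi$, step $0$ is good throughout this neighborhood, and Lemma B.4 applies. ∎

*Proof of part (b).* Choose $T_1\in(0,T)$ with $\|\gamma(T_1)-x_*\|\le R'/2$. Choose a tube $\mathcal T$ of radius at most $R'/2$ around $\gamma([0,T_1])$ on which $\phi\ge\phi_0>0$ for all small $\nu$. While the iterates are in $\mathcal T$, Assumption 3.1 and Lemma 2.1 give

$$\|s_0\|=\mathcal O(\chi),\qquad \|s_k\|=\mathcal O(\chi/\delta)\quad(k\ge1).$$

A step from $\mathcal T$ with $z_k=\mathcal O(\chi)$ has $t_k\ge\phi_0/2$. Its pair is plain, since $w_k\|a_k\|^2/t_k\le4L^2/\phi_0\le\delta$.

Let $n_\delta=p+\lceil\log\delta/\log(1/\varkappa)\rceil$. The first $n_\delta$ steps have total length $\mathcal O(\chi)$. In case (i) we have $z_0=0$, and Lemma B.1 shows inductively that $z_k=\mathcal O(\chi)$, so these steps give plain pairs. In case (ii) they give plain pairs because $F$ is convex near $\gamma(0)$, and any inherited pairs are gone after $p$ steps. In both cases, Lemma B.1 and induction give

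$$z_k=\mathcal O(1/\delta),\qquad h_k=\bar h_k=1/\delta \tag{10}$$

for $k\ge n_\delta$, as long as the iterates stay in $\mathcal T$.

Parametrize the polygonal path from $x_{n_\delta}$ by arclength. By (10), it solves the differential equation of $\gamma$ with an $\mathcal O(\chi)$ error in both the velocity and the initial point. By Grönwall's inequality, it stays within $\mathcal O(\chi)$ of $\gamma$ up to length $T_1$, and hence stays in $\mathcal T$. If its total length is at most $T_1$, we are done. This case requires $\sum_k\eta_k<\infty$, by the lower bound in Lemma 2.1.

Otherwise some iterate lies within $\mathcal O(\chi)$ of $\gamma(T_1)$, and so does any bounded number of its successors. Once the memory consists of these steps, (8) and (10) give

$$\|\omega_{k+1}\|\le\varkappa_0\|\omega_k\|+\mathcal O(R/\delta),$$

starting from $\omega_k=\mathcal O(1/\delta)$. For small $R$, after a bounded number of steps we have $\|\omega_k\|\le\alpha/\delta$ for $p$ consecutive steps. These steps are good and lie in $B(x_*,R')$, so Lemma B.4 completes the proof. ∎

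## C Proof of Theorem 3.3

We build a valley with $N$ obstacles, each containing stalling points. Between obstacles the function is convex. This realigns the search direction and brings the iterates back to the valley floor.

### C.1 The hard function

Write $x=(X,Y)$ and $\mathbf i=(1,0)$. Choose $\Phi\in C^3(\mathbb R)$ supported in $[0,4]$, with $\Phi(t)=t^4/6-t^5/20$ on $[0,3]$. On that interval $\Phi''(t)=t^2(2-t)$. Let $\Psi$ be the square of a smooth function supported in $[-3,3]$, with $\Psi(Y)=\exp(Y)$ on $[-2,2]$. Define

$$f(X,Y)=-m(X)+\lambda U(X,Y),\qquad U(X,Y)=\frac\mu2Y^2+\Psi(Y)\sum_{n=1}^N\Phi(X-n\Lambda).$$

Here $m(X)=X$ for $X\le(N+1)\Lambda$, and $m$ levels off smoothly to a constant over the next unit interval. We set $\Lambda=7+20/(\lambda\mu)$ and choose $\mu$, then $\lambda$, independently of $N$.

*Choice of $\mu$.* We have $(\Phi')^2\le C\Phi''$ on $[0,\frac32]$ and $(\Psi')^2\le C\Psi$ everywhere. So $U_{XY}^2\le C'U_{XX}$ and $U_{YY}\ge\mu-C'$ outside the boxes

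$$Q_n=[n\Lambda+\tfrac32,\ n\Lambda+4]\times[-3,3].$$

For large $\mu$, it follows that $\nabla^2U\succeq0$ outside the boxes. It also follows that $\nabla^2U\succ0$ on the segments $J_n=\{n\Lambda+1\}\times[-1,1]$.

*Choice of $\lambda$.* Take $\lambda$ small enough that $\|\nabla f+\mathbf i\|\le\frac1{10}$ on the strip

$$S=\{|Y|\le5,\ X\le(N+1)\Lambda\}.$$

Put $t=X-n\Lambda$ and let $\lambda\to0$ on the rectangle $\frac12\le t\le3$, $|Y|\le2$. Then $e\to\mathbf i$ and $\phi/\lambda\to t^2(2-t)\exp(Y)$ in $C^1$. Also, the second component of $\nabla^2f\,e/\lambda$ tends uniformly to $\Phi'(t)\exp(Y)$.

We have $\Phi'''(2)=-4$ and $\Phi'(2)=\frac43$. So for small $\lambda$, every steepest descent curve from $J_n$ has $\phi>0$ until it reaches a stalling point with $|t-2|\le\frac14$.

Apply Theorem 3.2(b)(ii) to these curves with $R=\frac14$. By compactness of $J_n$, a single tolerance $\chi_0$ works for all starting points within $\chi_0$ of $J_n$. The function $f$ is $L_f$-smooth and satisfies $f(0)-\inf f\le C_fN$, where $L_f$ and $C_f$ are absolute constants. The obstacles are translates of one another, so $\chi_0$ does not depend on $n$ or $N$.

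### C.2 At most one obstacle per epoch

**Lemma C.1.** *There is $\chi\in(0,1]$, depending only on $p,w,q$, with the following property. Consider a $\chi$-run on $f$ from $0$, with $\delta\ge1/\chi$ and exact gradient differences $y_k$. Suppose that $v_k=\nabla f(x_k)+\nu_n$ throughout epoch $n$, where $\|\nu_n\|\le\chi$ for $n=1,\dots,N$. Then all iterates of epoch $n\le N$, including its endpoint, lie in $S$ and satisfy $X\le n\Lambda+5$.*

*Proof.* By Lemma 2.1, steps from $S$ have length $\mathcal O(\chi)$. Also $\hat e_k=e(x_k)+\mathcal O(\chi)$, where $e$ refers to $f$. Hence $\|\hat e_{k+1}-\hat e_k\|=\mathcal O(\chi)$, even between epochs.

A step in $S$ that avoids the boxes gives a plain pair. If the $n_0$ steps before step $k$ are all of this kind, Lemma B.1 gives

$$\|u_k-e(x_k)\|\le\sqrt2\,\varkappa^{\,n_0-p}+\mathcal O(\chi)\le\lambda\mu/8,$$

for a suitable constant $n_0$ and small $\chi$. Call such a step $k$ *aligned*. Decrease $\chi$ so that any $n_0+1$ consecutive steps from $S$ have total length below $\frac18$. Aligned steps have two properties.

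1. They increase $X$, with $|u_k^{(2)}|\le u_k^{(1)}/8$. This follows from $\|\nabla f+\mathbf i\|\le\frac1{10}$, which also gives $\lambda\mu\le\frac1{50}$.
2. If $|Y_k|\ge\frac12$ and $x_k$ is outside the support of the sum in $U$, the step decreases $|Y|$ by at least $\lambda\mu\|s_k\|/4$. Indeed, $e(x_k)$ is then a positive multiple of $(1,-\lambda\mu Y_k)$.

The iterates cannot leave $S$ through its sides. If $4\le|Y_k|\le5$, the previous $n_0$ steps lie in $\{|Y|>3\}$, so step $k$ is aligned and decreases $|Y|$.

We prove the bound on $X$ by induction on $n$. Epoch $n$ starts with $X\le(n-1)\Lambda+5$. If it never reaches $X\ge n\Lambda+1$, there is nothing to prove. Otherwise, consider its first iterate with $X\ge(n-1)\Lambda+6$. The preceding $n_0$ steps avoid the boxes. By property 1 and induction, all steps from this iterate on are aligned until $X\ge n\Lambda+1$.

Those that start at $X<n\Lambda$ have total length at least $\Lambda-7=20/(\lambda\mu)$. By property 2, $|Y|$ falls below $\frac12$ during these steps, and then stays at most $\frac58$ until $X\ge n\Lambda$. By property 1, the first iterate with $X\ge n\Lambda+1$ has $|Y|\le1$. It is therefore within $\mathcal O(\chi)\le\chi_0$ of $J_n$.

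The rest of the epoch is a $\chi_0$-run with exact gradients on $f+\nu_n^Tx$, with inherited memory. By Theorem 3.2(b)(ii), it stays in $\{X\le n\Lambda+3\}$. ∎

### C.3 Rescaling

With $\chi$ from Lemma C.1, set

$$\tau=\min\Big\{\chi\delta,\ \frac L{L_f},\ \frac1{\|H_0\|}\Big\},\qquad G=\frac{2\epsilon\sqrt{\log(1/\epsilon)}}{\chi},\qquad N=\Big\lfloor\frac{\tau\Delta}{C_fG^2}\Big\rfloor.$$

Define $F$ by (5). It is $L$-smooth and satisfies $F(0)-\inf F\le\Delta$. The number $N$ has the stated form, with $c_1=\tau\chi^2/(4C_f)$.

Additive noise cancels in any gradient difference over a common batch. So $y_k$ is exact, and $v_k-\nabla F(x_k)$ equals the mean $\bar\xi_n$ of the large batch throughout epoch $n$. For this two-dimensional Gaussian vector,

$$\mathbb P(\|\bar\xi_n\|>\chi G)=\exp\big(-|\mathcal S_1|\chi^2G^2/\sigma^2\big)\le\epsilon^4.$$

For small $\epsilon$ we have $1\le N\le\epsilon^{-2}$. So with probability at least $1-\epsilon^2$, the rescaled errors $\nu_n=\bar\xi_n/G$ satisfy $\|\nu_n\|\le\chi$ for all $n\le N$.

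On this event, the rescaled run has floor $\delta/\tau\ge1/\chi$ and an initial matrix of norm at most $1$. While it is in $S$, the original estimator satisfies $\|v_k\|\ge G/2$. Hence $C_\eta\epsilon/\|v_k\|\le\chi$ for small $\epsilon$, and $\eta_k\le\chi$. By induction, Lemma C.1 applies throughout the first $N$ epochs. During them,

$$\|\nabla F(x_k)\|\ge0.9\,G\ge\epsilon\sqrt{\log(1/\epsilon)}.$$

Any output chosen among these iterates has expected gradient norm above $\epsilon$. Each epoch draws at least $\sigma^2/\epsilon^2$ samples, which gives the sample bound. ∎

## D Proofs of Theorem 4.2 and Proposition 4.4

*Proof of Theorem 4.2.* Let

$$c_k^\star=\min\{\bar c,\ 2^k\delta\},\qquad K=\lfloor c_0\bar c\Delta/G^2\rfloor,\qquad g_0=-2G\,\mathbf i,$$

with $K=\infty$ if $\bar c=\infty$. We construct gradients $g_{k+1}=g_k+y_k$ for $k<K$, such that $\|y_k\|\le L\|s_k\|$ and the resulting scaling is $c_{k+1}^\star$. For any such sequence, Lemma 2.1 gives

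$$\frac1{Ac_k^\star}I\preceq H_k\preceq\frac A{c_k^\star}I, \tag{11}$$

where $A\ge1$ does not depend on $\bar c$, $G$ or the rule. We enlarge $A$ so that (11) also covers $H_0$.

We will also keep $\|g_k-g_0\|\le G/(2A^2)$. Then $G<\|g_k\|<3G$, and (11) gives

$$\mathbf i^Ts_k\ge\frac{\eta_k}{c_k^\star}\Big(\frac{2G}A-\frac G{2A}\Big)>0,\qquad \|s_k\|\le\frac{3A\bar\eta G}{c_k^\star}.$$

So the first coordinates $X_k$ increase strictly. Since $1/c_k^\star\le2^{-k}/\delta+1/\bar c$, the first $K$ steps have total length at most

$$\ell:=3A\bar\eta G\Big(\frac2\delta+\frac{c_0\Delta}{G^2}\Big).$$

Fix a smooth, compactly supported function $\Xi$ that equals $1$ near the disc of radius $\ell$ about the origin.

At iteration $k$, the rule determines $s_k$ and $w_k$ before $y_k$ is chosen. Let $u_k=s_k/\|s_k\|$, and let $u_k^\perp$ be a unit vector orthogonal to it. For small $\tau_k\in(0,L]$, put

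$$y_k=\tau_k\|s_k\|\big(\cos\vartheta_k\,u_k+\sin\vartheta_k\,u_k^\perp\big),\qquad \cos\vartheta_k=\frac{w_k\tau_k}{c_{k+1}^\star}.$$

Then $w_k\|y_k\|^2/s_k^Ty_k=c_{k+1}^\star$, however small $\tau_k$ is.

Let $\Theta_k$ be a smooth function equal to $0$ near $(-\infty,X_k]$ and to $1$ near $[X_{k+1},\infty)$. Set

$$E_k(x)=\Xi(x)\,\Theta_k(X)\,y_k^Tx.$$

Take $\tau_k$ so small that $\|y_k\|\le2^{-k-2}G/A^2$, and that all derivatives of $E_k$ of orders $0,\dots,k+2$ have norm at most $2^{-k-3}\min\{L,\Delta\}$. This preserves the bound on $\|g_k-g_0\|$ and completes the induction.

Let $m$ be smooth and concave, with $m(X)=2GX$ for $X\le\ell$, with $|m''|\le L/2$, and constant for $X\ge\ell+8G/L$. Define

$$F(x)=-m(X)+\sum_{k<K}E_k(x).$$

The series converges with all its derivatives, so $F$ is $C^\infty$ and $L$-smooth. For every finite $j\le K$ we have $\nabla F(x_j)=g_0+\sum_{k<j}y_k=g_j$. Hence the constructed sequence is the run of the method on $F$. Finally,

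$$F(0)-\inf F\le\Big(\frac{12A\bar\eta}{\delta}+\frac{16}L\Big)G^2+6A\bar\eta c_0\Delta+\frac\Delta4\le\Delta$$

for $c_0=1/(24A\bar\eta)$ and small $G_0$. If $\bar c=\infty$, the path has finite length, and (11) gives $\|H_k\|\le A2^{-k}/\delta$. ∎

*Proof of Proposition 4.4.* By Lemma 2.1, we may take $\lambda_m=1/(C\bar c)$ and $\lambda_M=C/\delta$. Write $g_k=\nabla F(x_k)$ and $v_k=g_k+\nu$, where $\nu$ is the mean noise of the current large batch. Then $\mathbb E\|\nu\|^2\le\sigma^2/|\mathcal S_1|$. Since $\|H_kv_k\|^2\le\lambda_Mv_k^TH_kv_k$ and $L\eta\lambda_M\le1$,

$$F(x_{k+1})-F(x_k)\le-\eta\,g_k^TH_kv_k+\frac\eta2v_k^TH_kv_k=-\frac\eta2g_k^TH_kg_k+\frac\eta2\nu^TH_k\nu.$$

Apply the eigenvalue bounds, take expectations, and sum over $k<K$. ∎
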